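# The Cost of Navigation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in communicating Markov Decision Processes (MDPs) and ask whether having to navigate makes learning harder than in a multi-armed bandit. To each state-action pair we attach its *round-trip gap*, the least regret at which one can play the pair and return to its state. For known transitions and Gaussian rewards, we give a computationally efficient policy whose asymptotic regret is at most the Lai–Robbins bound of the bandit with these gaps. No factor is lost, whatever the diameter and however long or overlapping the cycles are. For unknown transitions and bounded rewards, the same formula holds with local variances and the same leading constant, plus a term per pair that is at most of the order of the diameter. This term cannot be removed. We also prove lower bounds of the same form, which identify deterministic MDPs with disjoint cycles as a worst case.

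## I. INTRODUCTION

A learner controlling an unknown MDP must try actions that look suboptimal, and its regret measures the cost of these trials. In a multi-armed bandit the least possible cost is given by Lai and Robbins [2]: a Gaussian arm with variance $\sigma^2$ and gap $\Delta$ contributes $(2\sigma^2/\Delta)\log T$. An MDP adds two difficulties. The learner must travel to the action it wants to try, and small errors at many state-action pairs can add up to hide a better policy. The optimal coefficient of $\log T$ is then the value of a program with infinitely many constraints, from which little can be read.

Tranos and Proutiere [1] solved this program for certain deterministic MDPs with disjoint cycles. They found formulas of Lai–Robbins type and suggested that navigation need not cause additional regret. Their argument treats each cycle as an arm, so it stops as soon as cycles overlap. We show that the suggestion holds in general, once state-action pairs are taken as the arms and are given the right gaps.

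### A. Related Work

Explicit optimal constants are known for ergodic MDPs [3], where an optimal policy visits every state. For communicating MDPs, Boone and Maillard [5] give a lower bound in the style of [4], and Boone [6] shows that it is attainable. That bound is implicit and is hard to compute in general.

The explicit bounds are much coarser. Consider $S$ states, $m$ pairs, diameter $D$, and a gap $\gamma$ between the two best gains. The coefficient of $\log T$ is $O(mSD^2/\gamma)$ in [7]. It is $O(mD^3/\gamma^2)$ in [6], where the order $mD^2/\gamma$ is conjectured. For deterministic transitions it is $O(m/\gamma)$ in [8]. Known stochastic transitions are treated in [9].

In episodic MDPs, gap-dependent bounds multiply each inverse gap by a power of the horizon or by a variance accumulated along a trajectory [10], [11], even when transitions are known [12]. Round-trip gaps are an average-reward counterpart of the return gaps of [13], [14] and of the item gaps of combinatorial semi-bandits. For the latter, [15] obtains a sum of inverse gaps up to a squared logarithm of the action size.

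We borrow several tools. Our exploration rule solves an Eisenberg–Gale program [16], used as in the equivalence theorem of optimal design [17]. Ratios of occupancy to gap also drive exploration in [18]. Our travel cost is the Mañé potential of weak KAM theory, and its maximum resembles the hitting cost of [19]. The concentration argument uses the dual form of the bandit divergence [20] and the volume argument of [21]. Alternating between estimation, exploration and testing is classical [4].

### B. Contributions

Write $\Delta(e)$ for the round-trip gap of a pair $e$ and $\sigma^2(e)$ for its variance. We construct a policy such that, on every communicating MDP,

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{e:\,\Delta(e)>0}\left(\frac{2\sigma^2(e)}{\Delta(e)}+\omega\right).$$

With known transitions, $\omega=0$ for Gaussian rewards and $\omega=2$ for rewards in $[0,1]$. With unknown transitions, $\omega\le42(1+D)$. The policy needs neither the horizon nor the diameter, and the optimal policy need not be unique.

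We then prove lower bounds of the same form and with the same constant 2. In the Gaussian case they match the upper bound exactly on disjoint cycles, and on some graphs with exponentially many overlapping cycles. They match it within a factor $S$ on every instance. Finally, we show that an additive term of the order of the diameter is necessary when transitions are unknown.

## II. PROBLEM FORMULATION

This section fixes the model and introduces flows and round trips, which take the place of the cycles of a deterministic MDP.

### A. Communicating Markov Decision Processes

An MDP $\phi$ has a set $\mathcal S$ of $S$ states and a set $\mathcal E$ of $m$ state-action pairs. The state of a pair $e$ is $s_e$. Playing $e$ yields a reward $X$ with mean $r(e)$ and, independently, a next state $s'$ with law $p(\cdot|e)$. We write $\phi_e$ for the law of $(X,s')$, and $\phi_ef$ for the expectation of $f$ under it. Independence is not used before Section IV, so the results up to that point also apply to empirical joint laws.

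All MDPs are communicating. The optimal gain $g^\star$ is thus independent of the initial state, and the diameter $D$ is finite. The regret is

$$R_T=Tg^\star-\mathbb E\sum_{t=1}^Tr(e_t),$$

which differs from that of [1] by a bounded amount. We consider three classes.

- **(G)** Transitions are known, and rewards are Gaussian with known positive variances.
- **(K)** Transitions are known, and rewards have arbitrary laws on $[0,1]$.
- **(U)** Transitions are unknown, and rewards have arbitrary laws on $[0,1]$.

A policy is *uniformly good* on a class if $R_T=o(T^x)$ for every $x>0$, every MDP of the class and every initial state.

### B. Flows and Round Trips

A *flow* is a vector $\mu\in\mathbb R_+^{\mathcal E}$ satisfying the navigation constraints

$$\sum_{e:\,s_e=s}\mu(e)=\sum_e\mu(e)p(s|e)\qquad(s\in\mathcal S).$$

We put $|\mu|=\sum_e\mu(e)$. A flow is *simple* if it is a positive multiple of the stationary law of a recurrent class of a deterministic stationary policy. In a deterministic MDP these are the simple cycles. Every flow is a sum of simple flows, and $g^\star=\max_{\mu\ne0}\langle\mu,r\rangle/|\mu|$; see [22, Ch. 8–9].

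Fix a level $g$. The *cost* of a flow is $c_g(\mu)=\langle\mu,g-r\rangle$. The *price* associated with $u\in\mathbb R^{\mathcal S}$ is

$$\kappa_u(e)=g-r(e)+u(s_e)-\phi_eu(s'),$$

and $u$ is a *potential* if $\kappa_u\ge0$.

A *route* to a state $y$ is a deterministic stationary policy that reaches $y$ almost surely from every state. Given a route, let $n_{xy}(e)$ be the expected number of plays of $e$ on the way from $x$ to $y$, with $n_{yy}=0$. Telescoping gives

$$\langle\mu,\kappa_u\rangle=c_g(\mu),\qquad\langle n_{xy},\kappa_u\rangle=\langle n_{xy},g-r\rangle+u(x)-u(y).\tag{1}$$

By Farkas' lemma, for every $\delta\in\mathbb R^{\mathcal E}$,

$$\kappa_u\ge\delta\text{ for some }u\iff\langle\mu,\delta\rangle\le c_g(\mu)\text{ for all flows }\mu.\tag{2}$$

In particular, a potential exists exactly when $g\ge g^\star$. The optimal bias $h$ is a potential at level $g^\star$, and $\kappa_h$ is the vector of Bellman gaps. The regret differs from $\mathbb E\sum_{t\le T}\kappa_h(e_t)$ by at most the span $\mathrm{sp}(h)$.

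**Definition 1.** For $g\ge g^\star$, let $\rho_g(x,y)$ be the minimum of $\langle n_{xy},g-r\rangle$ over routes to $y$. The *net reward* of $e$, its *round-trip gap*, and the *travel constant* are

$$W_e=X-\rho_g(s',s_e),\qquad\Delta_g(e)=g-\phi_eW_e,\qquad B_g=1+\max_{x,y}\rho_g(x,y).$$

We drop the subscript when $g=g^\star$.

**Proposition 1.** *Let $g\ge g^\star$. For each $y$, one route attains $\rho_g(x,y)$ for all $x$. From now on $n_{xy}$ refers to this route. Moreover:*

1. *$-\rho_g(\cdot,y)$ is a potential.*
2. *$\mu_e:=\mathbf 1_e+\sum_xp(x|e)\,n_{xs_e}$ is a simple flow, with $\mu_e(e)=1$ and $c_g(\mu_e)=\Delta_g(e)$.*
3. *For every flow $\mu$ and state $y$, we have $\sum_{e:\,s_e=y}\mu(e)\Delta_g(e)\le c_g(\mu)$.*
4. *Every potential has span at most $B_g-1$. In particular, $|\rho_g|\le B_g-1$.*

*Proof.* First let $g>g^\star$. By (1), replacing $g-r$ with the price of $h$ at level $g$ does not change which routes are optimal. This price is strictly positive. A stochastic shortest path problem with positive costs has a stationary policy that is optimal from all states, and its value solves the Bellman equation [23]. That equation shows that the price of $-\rho_g(\cdot,y)$ is nonnegative when $s_e\ne y$. Both facts pass to the limit $g\downarrow g^\star$, since there are finitely many routes.

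The vector $\mu_e$ counts the plays in one excursion from $s_e$ of the policy that plays $e$ and then follows the route back. This gives item 2. When $s_e=y$, the price of $-\rho_g(\cdot,y)$ is $\Delta_g(e)=c_g(\mu_e)\ge0$. This gives item 1, and item 3 follows from (1). Finally, (1) gives $u(y)-u(x)\le\rho_g(x,y)$ for every potential $u$. ∎

Thus $\Delta(e)$ is the least regret per play of $e$ that navigation allows. In a deterministic MDP it is the least value of $\sum_{f\in C}(g^\star-r(f))$ over cycles $C$ through $e$. Item 2 shows that $\Delta(e)\ge\kappa_h(e)$.

The set $\mathcal Z=\{e:\Delta(e)=0\}$ consists of the pairs that are recurrent under some gain-optimal policy. For rewards in $[0,1]$ we have $B\le1+D$, and $W_e$ ranges over an interval of length at most $B_g$.

## III. REGRET UPPER BOUND FOR COMMUNICATING MARKOV DECISION PROCESSES

This section states and proves the main result. The variances and additive constants depend on the class as follows. The constant $\omega'$ is used in Section IV.

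| Class | $\sigma_g^2(e)$ | $\omega_g$ | $\omega'$ |
|---|---|---|---|
| (G) | variance of $X$ under $\phi_e$ | $0$ | $0$ |
| (K) | variance of $X$ under $\phi_e$ | $2$ | $2$ |
| (U) | variance of $W_e$ under $\phi_e$ | $42B_g$ | $6B$ |

**Definition 2.** The *budget* of a pair with $\Delta_g(e)>0$ is

$$\alpha_g(e)=\frac{2\sigma_g^2(e)}{\Delta_g(e)}+\omega_g.$$

**Theorem 1.** *For each of the classes (G), (K) and (U) there is a policy such that, for every $\phi$ in the class and every initial state,*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le L(\phi):=\sum_{e\notin\mathcal Z}\left(\frac{2\sigma^2(e)}{\Delta(e)}+\omega\right).$$

*The policy runs in epochs, of which $O(\sqrt{\log T})$ start by time $T$ in expectation. Each epoch solves $O(S)$ linear programs and one weighted analytic center problem, all with $O(m)$ variables and constraints.*

The proof rests on two propositions. The first gives a linear condition under which sample sizes suffice to exclude a better policy. The second gives a flow that meets this condition and costs exactly the sum of the budgets.

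### A. A Sufficient Condition on Sample Sizes

We first define a divergence $d(\nu,\nu')$ between two laws of $(X,s')$. In class (G) it is $(\nu X-\nu'X)^2/(2\sigma^2(e))$. In the other classes,

$$d(\nu,\nu')=\sup_{\theta\in\Theta}\{\nu\log\theta+1-\nu'\theta\}.$$

Here $\Theta$ is the set of functions $\theta=zX+u(s')$ that map $[0,1]\times\mathcal S$ into $[0,2]$, with $u$ constant in class (K).

Let $f=X+u(s')$, with $u=0$ in class (K). Suppose that $f$ has span at most $b$, and variance at most $v$ under $\nu$. Then

$$\lambda|\nu'f-\nu f|\le d(\nu,\nu')+\frac{\lambda^2v}{2(1-\lambda b)}\qquad(\lambda>0,\ \lambda b<1).\tag{3}$$

To see this, take $\theta=1\pm\lambda(f-\nu f)$ and use

$$\log(1+y)\ge y-\frac{y^2}{2(1-|y|)}\qquad(|y|<1).\tag{4}$$

In class (G), (3) holds for $f=X$ with $b=0$ and $v=\sigma^2(e)$.

**Proposition 2.** *Let $g>g^\star$, and let $\eta\in(0,\infty)^{\mathcal E}$ satisfy*

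$$\sum_e\mu(e)\frac{\alpha_g(e)}{\eta(e)}\le c_g(\mu)\quad\text{for all flows }\mu.\tag{5}$$

*Let $\psi$ be an MDP of the same class with $\sum_e\eta(e)d(\phi_e,\psi_e)\le1$. Then $g^\star_\psi\le g$. In classes (G) and (K) we also have $\langle\mu,|r_\psi-r|\rangle\le c_g(\mu)$ for all flows $\mu$.*

*Proof.* Call $\delta\in\mathbb R^{\mathcal E}$ *affordable* if $\langle\mu,|\delta|\rangle\le c_g(\mu)$ for all flows $\mu$.

**Affordable errors.** Let $\delta(e)=\psi_ef-\phi_ef$. Suppose that (3) holds at each $e$ with constants $b$ and $v(e)$ such that

$$2v(e)/\Delta_g(e)+2b=\alpha_g(e).$$

We claim that $\delta$ is affordable. Fix a flow $\mu$ and a pair with $\mu(e)>0$, and take

$$\lambda=\frac{2\mu(e)}{\eta(e)c_g(\mu)}\le\frac{2}{\eta(e)\Delta_g(e)}\le\frac{2}{\alpha_g(e)}.$$

The first inequality is item 3 of Proposition 1, and the second is (5) applied to $\mu_e$. It follows that $1-\lambda b\ge2v(e)/(\Delta_g(e)\alpha_g(e))$, and hence that

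$$\frac{\lambda v(e)}{2(1-\lambda b)}\le\frac{\alpha_g(e)}{2\eta(e)}.$$

If $v(e)=0$, this term is absent and (3) extends to $\lambda b=1$. Multiplying (3) by $\mu(e)/\lambda$ gives

$$\mu(e)|\delta(e)|\le\frac{c_g(\mu)}2\,\eta(e)d(\phi_e,\psi_e)+\frac{\mu(e)\alpha_g(e)}{2\eta(e)}.$$

When summed over $e$, each of the two terms is at most $c_g(\mu)/2$. This proves the claim.

In classes (G) and (K), apply the claim to $f=X$, with $b=0$ and $b=1$ respectively. Then $r_\psi-r$ is affordable. Since $\psi$ and $\phi$ have the same flows, $g^\star_\psi\le g$.

**Perturbed potentials.** In class (U) the flows of $\psi$ differ from those of $\phi$, and we construct a potential of $\psi$ as a fixed point. Fix a state $s_0$ and put

$$Y_{u,e}=u(s')-u(s_e)+\rho_g(s',s_e).$$

Consider the compact convex set

$$\mathcal U=\{u:\ u(s_0)=0,\ \ \mathrm{sp}(u)\le3(B_g-1),\ \ \phi_e|Y_{u,e}|\le3\Delta_g(e)\text{ for all }e\}.$$

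For affordable $\delta$, the convex set $F(\delta)=\{w:w(s_0)=0,\ \kappa_w\ge\delta\}$ is nonempty by (2). We show that it lies in $\mathcal U$. For $w\in F(\delta)$, (1) gives

$$w(x)-w(y)+\rho_g(x,y)\ge-\langle n_{xy},|\delta|\rangle.\tag{6}$$

The vector $n_{xy}+n_{yx}$ is a flow of cost at most $2(B_g-1)$. Hence (6) yields $\mathrm{sp}(w)\le3(B_g-1)$.

Next, $\phi_eY_{w,e}=\Delta_g(e)-\kappa_w(e)\le\Delta_g(e)+|\delta(e)|$. Taking $y=s_e$ in (6) bounds the negative part:

$$\phi_eY_{w,e}^-\le\langle\mu_e,|\delta|\rangle-|\delta(e)|\le\Delta_g(e)-|\delta(e)|.$$

Since $|Y|=Y+2Y^-$, we get $\phi_e|Y_{w,e}|\le3\Delta_g(e)$. So $F(\delta)\subseteq\mathcal U$, and the case $\delta=0$ shows that $\mathcal U$ is nonempty.

**The fixed point.** For $u\in\mathcal U$, let $f=X+u(s')$ and $\delta_u(e)=\psi_ef-\phi_ef$. The span of $f$ is at most $b=3B_g$. Up to a constant, $f=W_e+Y_{u,e}$, where $|W_e-\phi_eW_e|\le B_g$ and $|Y_{u,e}|\le4B_g$. The variance of $f$ under $\phi_e$ is therefore at most

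$$\sigma_g^2(e)+6B_g\,\phi_e|Y_{u,e}|\le\sigma_g^2(e)+18B_g\Delta_g(e)=:v(e).$$

These constants satisfy $2v(e)/\Delta_g(e)+2b=\alpha_g(e)$, so $\delta_u$ is affordable.

The correspondence $u\mapsto F(\delta_u)$ thus has nonempty convex values in $\mathcal U$, and its graph is closed. Kakutani's theorem gives $u$ with $\kappa_u\ge\delta_u$. This reads

$$g+u(s_e)-\psi_e\big(X+u(s')\big)\ge0\quad\text{for all }e.$$

So $u$ is a potential of $\psi$ at level $g$, and $g^\star_\psi\le g$. ∎

### B. The Exploration Flow

**Proposition 3.** *For $g>g^\star$ there are a strictly positive flow $\eta$ and a potential $u$ such that $\eta(e)\kappa_u(e)=\alpha_g(e)$ for all $e$.*

*Proof.* Maximize $\sum_e\alpha_g(e)\log\eta(e)-c_g(\eta)$ over flows. The uniformly random policy provides a strictly positive flow, and $c_g(\eta)\ge(g-g^\star)|\eta|$. So the maximum is attained at a strictly positive flow. The Lagrange conditions read $\alpha_g(e)/\eta(e)=\kappa_u(e)$, where $u$ is the multiplier of the navigation constraints. ∎

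By (1), this flow satisfies (5) with equality, and its cost is $\sum_e\alpha_g(e)$. This is the reason navigation comes free. The navigation constraints change the price of each pair, but each pair still spends exactly its bandit budget.

### C. The Policy

Let $\varepsilon_k=1/\log(k+2)$. Epoch $k=1,2,\dots$ has three steps, and only observations from Steps 1 and 2 are recorded. The empirical model $\hat\phi$ uses the empirical means in class (G), the empirical reward laws in class (K), and the empirical joint laws in class (U). Its optimal gain is $\hat g$.

1. Play uniformly random actions for $\lceil\sqrt k\,\rceil$ steps. End the epoch if some pair has no observation or if $\hat\phi$ is not communicating.

2. Compute the budgets $\alpha_k$ of $\hat\phi$ at level $\hat g+\varepsilon_k$. Compute a flow $\eta_k$ and a price $\kappa_k$ of $\hat\phi$ as in Proposition 3, allowing a relative error $1/(k+1)$ in $\eta_k(e)\kappa_k(e)=\alpha_k(e)$. For $\min\{k^2,\lceil2k|\eta_k|\rceil\}$ steps, choose each available pair with probability proportional to $\eta_k$.

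3. Update $\hat\phi$, and let $N_k(e)$ be the number of recorded observations of $e$. Compute the budgets $\alpha'_k$ at level $\hat g+3\varepsilon_k$. Let $\beta_k$ be the largest $\beta\in(0,k^2]$ for which $N_k/\beta$ satisfies (5) in $\hat\phi$ at this level. Play a deterministic stationary gain-optimal policy $\pi_k$ of $\hat\phi$ for $\lfloor\exp(\beta_k-2k)\rfloor$ steps.

The gain and the travel costs are given by linear programs, and so is $\beta_k$, by (2). Step 2 asks for an approximate weighted analytic center, which interior-point methods find in polynomial time [24].

### D. Proof of Theorem 1

All $O(\cdot)$ and $o(\cdot)$ terms have deterministic bounds that may depend on $\phi$. We may regard the recorded observations of the pairs as read from $m$ independent i.i.d. sequences. At most $2k^3$ observations are recorded by the end of epoch $k$.

**When exploitation is correct.** For the model of Step 3, put

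$$J_k=\sum_eN_k(e)\,d(\hat\phi_e,\phi_e),$$

with $J_k=0$ if that step is skipped. We claim that for large $k$, the inequality $J_k\le\beta_k$ implies that $\pi_k$ is gain-optimal in $\phi$.

Apply Proposition 2 to $\hat\phi$, with $\eta=N_k/\beta_k$ and $\psi=\phi$. It gives $g^\star\le\hat g+3\varepsilon_k$. Take a recurrent class of $\pi_k$ in $\phi$, with gain $\bar g$. The class is also closed in $\hat\phi$, because every observed transition is possible. It therefore carries a stationary law $\mu$ of $\pi_k$ in $\hat\phi$. This law has empirical gain $\hat g$, so its cost at level $\hat g+3\varepsilon_k$ is $3\varepsilon_k$.

In classes (G) and (K), Proposition 2 now gives $|\bar g-\hat g|\le3\varepsilon_k$. In class (U), let $u$ solve the Poisson equation of $\pi_k$ on this class in $\phi$, and extend it by zero. Then

$$\bar g-\hat g=\sum_e\mu(e)\,(\phi_e-\hat\phi_e)\big(X+u(s')\big).$$

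Since $d(\hat\phi_e,\phi_e)\le1/\eta(e)\le\alpha'_k(e)/\eta(e)$, condition (5) gives $\sum_e\mu(e)d(\hat\phi_e,\phi_e)\le3\varepsilon_k$. Inequality (3) with $\lambda=\sqrt{\varepsilon_k}$ then gives $|\bar g-\hat g|=O(\sqrt{\varepsilon_k})$.

In all cases $\bar g\ge g^\star-o(1)$. The deterministic stationary policies of $\phi$ have finitely many recurrent classes, so $\bar g=g^\star$ for large $k$. This proves the claim.

**The cost of wrong exploitation.** Let $\hat\phi_{e,n}$ be the estimate from the first $n$ observations of $e$. We claim that

$$\mathbb E\exp\big((1-1/k)\,n\,d(\hat\phi_{e,n},\phi_e)\big)\le21\sqrt k\,(n+1)^{S+1}.\tag{7}$$

In class (G) the left side is $\sqrt k$. In the other classes, put

$$M(\theta)=\prod_{i=1}^n\theta(X_i,s_i')\exp(1-\phi_e\theta).$$

Then $\mathbb EM(\theta)\le1$, and $\exp(n\,d(\hat\phi_{e,n},\phi_e))=M(\theta^\star)$ for a maximizer $\theta^\star$ of $M$. Let $\tau=1/(n+1)$. On the set $(1-\tau)\theta^\star+\tau\Theta$ we have

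$$M\ge(1-\tau)^n\exp(-2\tau n)M(\theta^\star)\ge M(\theta^\star)/21.$$

This set fills a fraction at least $\tau^{S+1}$ of the compact convex set $\Theta$. Averaging $M$ over $\Theta$ and taking expectations proves (7).

Multiply (7) over the pairs and sum over all possible count vectors. This shows that $\mathbb E\exp((1-1/k)J_k)$ is at most polynomial in $k$. Since $\beta_k\le k^2$,

$$\mathbb E\big[\exp(\beta_k-2k)\mathbf 1\{J_k>\beta_k\}\big]\le\exp(-k)\,\mathbb E\exp\big((1-1/k)J_k\big),$$

which is summable. The total expected time spent in Step 3 on policies that are not gain-optimal is therefore finite.

**Accurate models.** Call events indexed by $k$ *likely* if their complements have probability $O(k^{-x})$ for every $x$. Call a model of epoch $k$ *accurate* if its transition probabilities and mean rewards are within $k^{-1/3}$ of the true ones. For bounded rewards we require the same of second moments.

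The uniform play up to epoch $k$ contains $\Omega(k^{3/2})$ disjoint blocks of $S$ consecutive steps. Each block plays any given pair with conditional probability bounded below. It is thus likely that every pair has at least $k$ observations. By Hoeffding's inequality and a union bound over sample sizes, it is likely that both models of epoch $k$ are accurate.

For large $k$, an accurate model has the same transition supports as $\phi$, and hence the same routes and recurrent classes. Their expected counts and stationary laws depend smoothly on $p$. Therefore $\hat g=g^\star+O(k^{-1/3})$. At level $\hat g+\varepsilon$, with $\varepsilon\in\{\varepsilon_k,3\varepsilon_k\}$, we also have

$$\hat\Delta(e)=\Delta_{g^\star+\varepsilon}(e)+O(k^{-1/3}),\qquad\hat\rho=\rho+O(\varepsilon),\qquad\hat\sigma(e)=\sigma(e)+O(\varepsilon).$$

Since $\Delta_{g^\star+\varepsilon}(e)\ge\varepsilon$, the empirical budget equals

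$$(1+o(1))\left(\frac{2\sigma^2(e)}{\Delta_{g^\star+\varepsilon}(e)}+\omega\right).\tag{8}$$

This includes the case $\sigma(e)=0$, in which $\omega\ge2$ and $\hat\sigma^2(e)/\hat\Delta(e)=O(\varepsilon)$. The bracket in (8) is nonincreasing in $\varepsilon$, bounded away from zero, and $O(1/\varepsilon)$. For $e\notin\mathcal Z$ it converges to $\alpha(e)$.

If the model of Step 2 is accurate, the potential defining $\kappa_k$ has bounded span by Proposition 1. Let $\mu$ be a flow of $\phi$, or of an accurate model of epoch $k$ or later. Let $c(\mu)$ be its cost in that MDP, at that MDP's optimal gain. Then (1) gives

$$\langle\mu,\kappa_k\rangle=c(\mu)+\big(\varepsilon_k+O(k^{-1/3})\big)|\mu|.\tag{9}$$

Applied to the flow $\mu_e$ of $\phi$, this yields

$$\kappa_k(e)\le\Delta(e)+O(\varepsilon_k).\tag{10}$$

**Step 2 follows its flow.** Suppose that the model of Step 2 is accurate. By (8) and (10), $\eta_k(e)$ is bounded away from zero. Also $\varepsilon_k|\eta_k|\le\langle\eta_k,\kappa_k\rangle=O(1/\varepsilon_k)$, so $|\eta_k|=O(\log^2k)$. Hence the cap $k^2$ is inactive for large $k$, and every action has probability $\Omega(\log^{-2}k)$. The resulting chain on pairs is irreducible, with expected hitting times at most polylogarithmic in $k$.

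In $\hat\phi$ the stationary law of this chain is $\eta_k/|\eta_k|$. Passing to $\phi$ multiplies each transition probability by $1+o(1)$. By the Markov chain tree theorem, stationary probabilities are ratios of polynomials of bounded degree with nonnegative coefficients. So the stationary flow $\tilde\eta_k$ of mass $|\eta_k|$ in $\phi$ satisfies $\tilde\eta_k(e)=(1+o(1))\eta_k(e)$.

The Poisson equation for the indicator of a pair has a solution whose span is at most the largest expected hitting time. Azuma's inequality therefore makes it likely that the visit counts deviate from their stationary values by at most $k^{2/3}$. In that case,

$$\text{Step 2 plays each pair }e\text{ a total of }(2+o(1))\,k\,\eta_k(e)\text{ times.}\tag{11}$$

Let $G_k$ be the likely event that both models of epoch $k$ are accurate and (11) holds.

**The cost of exploration.** On $G_k$, (9) and (10) show that every simple flow $\mu$ of $\phi$ with $|\mu|=1$ satisfies

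$$\sum_{e\notin\mathcal Z}\mu(e)\kappa_k(e)\ge\max\{0,\ c(\mu)-O(\varepsilon_k)\}\ge(1-o(1))\,c(\mu).$$

The last step uses that there are finitely many such flows. By linearity, the inequality between the two outer terms holds for all flows. Applying it to $\tilde\eta_k$ gives

$$c(\tilde\eta_k)\le(1+o(1))\sum_{e\notin\mathcal Z}\alpha_k(e)=L(\phi)+o(1).$$

By (11), the Bellman gaps incurred in Step 2 sum to at most $(2L(\phi)+o(1))k$ on $G_k$.

**The length of exploitation.** Let $H_k$ be the intersection of the events $G_j$ over $\sqrt k\le j\le k$. It is likely. For these $j$ we have $\varepsilon_j\le2\varepsilon_k$, so on $H_k$, (8) gives $\alpha_j\ge(1-o(1))\alpha'_k$.

Let $\bar\kappa$ be the average of the $\kappa_j$ with weights proportional to $j$. By (11) and the convexity of $x\mapsto1/x$,

$$N_k(e)\ge(1-o(1))\sum_{\sqrt k\le j\le k}\frac{2j\,\alpha'_k(e)}{\kappa_j(e)}\ge(1-o(1))\frac{k^2\alpha'_k(e)}{\bar\kappa(e)}.$$

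Let $\mu$ be any flow of the model of Step 3. By (9), for large $k$, $\langle\mu,\bar\kappa\rangle$ is at most the cost of $\mu$ at level $\hat g+3\varepsilon_k$. Hence $\beta_k\ge(1-o(1))k^2$ on $H_k$.

**Conclusion.** A gain-optimal stationary policy incurs positive Bellman gaps only at transient states, so its expected total is $O(1)$. Set aside wrong exploitation, whose overall expected cost is finite. The expected sum of gaps in epoch $k$ is then at most $(2L(\phi)+o(1))k$. Conditionally on any past it is $O(k^2)$.

Fix $\zeta>0$ and let $k_T=\lceil(1+\zeta)\sqrt{\log T}\,\rceil$. For large $T$ and $k\ge k_T$, epoch $k$ lasts more than $T$ steps on $H_k$. So epoch $k+1$ can start by time $T$ only if $H_k$ fails. Therefore

$$R_T\le\sum_{k\le k_T}\big(2L(\phi)+o(1)\big)k+\sum_{k\ge k_T}O(k^2)\,\mathbb P(H_k^c)+O(1)=\big(L(\phi)+o(1)\big)k_T^2.$$

In the same way, the expected number of epochs is at most $k_T+O(1)$. Letting $\zeta\to0$ completes the proof. ∎

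In class (G), $L(\phi)$ is exactly the Lai–Robbins constant of a bandit with gaps $\Delta(e)$ and variances $\sigma^2(e)$. The proof is unchanged for sub-Gaussian rewards with variance proxies $\sigma^2(e)$. In the other classes, $L(\phi)$ has the form of a variance-aware bandit bound [25], for arms of range $1$ or $B$.

In class (U), one may replace $\sigma^2(e)$ by the usual variance of $X+h(s')$, provided $42$ is replaced by $50$. Indeed, $0\le Y_{h,e}\le2B$ and $\phi_eY_{h,e}\le\Delta(e)$, so the two variances differ by at most $4B\Delta(e)$. The crude estimates $\Delta(e)\ge\gamma$ and $\sigma(e)\le B/2$ already give the order $mD^2/\gamma$ conjectured in [6].

## IV. REGRET LOWER BOUNDS OF THE SAME FORM

We now show that a condition very close to (5) is also necessary. An MDP $\psi$ of the class is *confusing* if $\phi_e\ll\psi_e$ for all $e$, $\psi_e=\phi_e$ on $\mathcal Z$, and $\phi$ and $\psi$ share no gain-optimal policy. Given the first two conditions, the third holds whenever $g^\star_\psi>g^\star$.

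A flow $\eta$ is *feasible* if $\sum_e\eta(e)\mathrm{KL}(\phi_e,\psi_e)\ge1$ for every confusing $\psi$. Boone and Maillard [5] prove that every uniformly good policy satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge C(\phi):=\inf\{c(\eta):\eta\text{ feasible}\}.$$

Theorem 1 therefore implies $C(\phi)\le L(\phi)$. For $t>0$ and $e\notin\mathcal Z$, define

$$\ell_e(t)=\left(\frac{2\sigma^2(e)}{t}-\omega'\right)^+.$$

**Proposition 4.** *Let $\eta$ be feasible, and let $\mu$ be a simple flow with $c(\mu)>0$. Put $t_e=c(\mu)/\mu(e)$. Then, with the convention $0/0=0$,*

$$\sum_{e\notin\mathcal Z,\ \mu(e)>0}\mu(e)\frac{\ell_e(t_e)}{\eta(e)}\le c(\mu).\tag{12}$$

*Proof.* By adding a vanishing multiple of a positive flow, we may assume $\eta>0$. Suppose that the left side equals $c(\mu)/\xi$ with $\xi<1$. Set $\delta(e)=\xi\ell_e(t_e)/\eta(e)$ on the pairs in the sum, and $\delta(e)=0$ elsewhere. Then $\langle\mu,\delta\rangle=c(\mu)$ and $0\le\delta(e)\le t_e$.

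With rewards $r+\delta$, the recurrent class of $\mu$ has gain $g^\star$. Its Poisson equation gives $u$ with $\kappa_u=\delta$ on the support of $\mu$. For each $e$ with $\delta(e)>0$, we construct a law $\psi_e$ equivalent to $\phi_e$ such that

$$(\psi_e-\phi_e)\big(X+u(s')\big)\ge\delta(e),\qquad\mathrm{KL}(\phi_e,\psi_e)\le\frac{\delta(e)^2}{t_e\ell_e(t_e)}.\tag{13}$$

We drop $e$ from $\delta(e)$, $t_e$ and $\sigma(e)$ during the construction.

In class (G), shift the mean by $\delta$.

In class (K), $\ell_e(t)>0$ means $\sigma^2>t$. Multiply the reward law by $1+\lambda(X-r(e))$, with $\lambda=\delta/\sigma^2<1$. The mean rises by $\delta$, and (4) bounds the divergence by $\delta^2/(2(\sigma^2-t))$.

In class (U), $\ell_e(t)>0$ means $\sigma^2>3Bt$. Let $V$ be $-\rho(s',s_e)$ minus its mean, and let $\lambda=\delta/(\sigma^2-Bt)$, so that $\lambda B<1/2$. Multiply the reward law by $1+\lambda(X-r(e))$ and the transition law by $1+\lambda V$. The mean of $X+u(s')$ rises by $\lambda(\sigma^2+\phi_e[VY_{u,e}])$.

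To bound the last expectation, let $\tilde n_x$ be the expected counts from $x$ to $s_e$ under the policy of $\mu$. Let $\kappa\ge0$ be the price of $-\rho(\cdot,s_e)$. Telescoping as in (1) gives

$$Y_{u,e}=\langle\tilde n_{s'},\kappa_u\rangle-\langle\tilde n_{s'},\kappa\rangle.$$

Both terms are nonnegative. Both have mean at most $t$, because $\mathbf 1_e+\sum_xp(x|e)\tilde n_x=\mu/\mu(e)$. Since $V$ lies in an interval of length $B$ containing zero, $\phi_e[VY_{u,e}]\ge-Bt$. So the mean rises by at least $\delta$. By (4),

$$\mathrm{KL}(\phi_e,\psi_e)\le\frac{\lambda^2\sigma^2}{2(1-\lambda B)}\le\frac{\delta^2\sigma^2}{2(\sigma^2-Bt)(\sigma^2-2Bt)}\le\frac{\delta^2}{2(\sigma^2-3Bt)}.$$

This proves (13). Leaving the other pairs unchanged, we obtain

$$\sum_e\eta(e)\mathrm{KL}(\phi_e,\psi_e)\le\xi\sum_{e:\,\delta(e)>0}\frac{\delta(e)}{t_e}=\xi<1.$$

Increase the perturbations slightly, keeping this sum below one. The price of $u$ in $\psi$ at level $g^\star$ is now nonpositive on the support of $\mu$, and negative somewhere on it. This support is still a recurrent class in $\psi$, so $g^\star_\psi>g^\star$. Thus $\psi$ is confusing, which contradicts feasibility. ∎

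**Elementary flows.** The restrictions of flows to $\mathcal E\setminus\mathcal Z$ form a pointed cone generated by the restrictions of simple flows. Call a simple flow *elementary* if its restriction spans an extreme ray of this cone. Since $\kappa_h$ vanishes on $\mathcal Z$, the cost of a flow depends only on its restriction.

For $e\notin\mathcal Z$, the gap $\Delta(e)$ is therefore the minimum of $c(\mu)/\mu(e)$ over elementary flows through $e$. Let $\Delta^+(e)$ be the maximum of the same ratio.

**Theorem 2.** *In each of the three classes,*

$$\sum_{e\notin\mathcal Z}\left(\frac{2\sigma^2(e)}{\Delta^+(e)}-\omega'\right)^+\le C(\phi)\le\sum_{e\notin\mathcal Z}\left(\frac{2\sigma^2(e)}{\Delta(e)}+\omega\right).\tag{14}$$

*Moreover, for every simple flow $\mu$ of positive cost,*

$$C(\phi)\ge\frac1S\sum_{e\notin\mathcal Z}\ell_e(\Delta(e)),\qquad C(\phi)\ge\sum_{e:\ \mu(e)\Delta(e)=c(\mu)}\ell_e(\Delta(e)).\tag{15}$$

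*Proof.* The upper bound follows from Theorem 1. Let $\eta$ be feasible. Inequality (12) applied to $\mu_e$ gives

$$\ell_e(\Delta(e))\le\eta(e)\Delta(e).$$

Summing over $e$ and using item 3 of Proposition 1 at each state proves the first bound in (15). The same inequality shows that $\eta(e)>0$ whenever $\ell_e(\Delta^+(e))>0$.

Next, write $\eta=\sum_i\mu_i$ outside $\mathcal Z$, with each $\mu_i$ elementary. Since $\ell_e$ is nonincreasing, (12) gives

$$c(\eta)=\sum_ic(\mu_i)\ge\sum_i\sum_{e\notin\mathcal Z}\mu_i(e)\frac{\ell_e(\Delta^+(e))}{\eta(e)}=\sum_{e\notin\mathcal Z}\ell_e(\Delta^+(e)).$$

This is the lower bound in (14).

For the last bound, keep in (12) only the pairs with $t_e=\Delta(e)$, divide by $c(\mu)$, and use $\eta(e)\Delta(e)\le c(\eta)$. ∎

Theorem 2 places every communicating MDP between two bandits. One charges each pair its cheapest elementary round trip, and the other its most expensive one. In class (G), (15) also gives $L(\phi)/S\le C(\phi)\le L(\phi)$.

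The last bound describes near ties, on any transition structure. Suppose that all the small gaps are attained by one competing recurrent class, and that $B$ stays bounded as the gain of this class approaches $g^\star$. Then $C(\phi)=\sum_{e\notin\mathcal Z}2\sigma^2(e)/\Delta(e)+O(1)$.

## V. EXAMPLES

We give two families on which Theorem 1 is exactly optimal, and then one that separates known from unknown transitions.

### A. Disjoint Cycles

Consider a deterministic MDP whose simple cycles are edge-disjoint, such as the line search problem of [1]. Each pair lies on one simple cycle $C$, whose mean reward we denote by $g(C)$. Hence $\Delta(e)=\Delta^+(e)=|C|(g^\star-g(C))$.

**Corollary 1.** *For such an MDP in class (G) with common variance $\sigma^2$, the policy of Theorem 1 is asymptotically optimal, and*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=L(\phi)=\sum_{C:\ g(C)<g^\star}\frac{2\sigma^2}{g^\star-g(C)}.$$

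This is the value of the disjoint-cycle program of [1] for Gaussian rewards with unrestricted means. By Theorem 1, no MDP of class (G) with the same gaps and variances is harder.

### B. A Network Behind a Toll

Let a state $o$ have a loop of mean reward $g^\star$ and a toll edge of mean $g^\star-\Delta$, where $\Delta>0$. The toll edge enters an arbitrary acyclic network. All edges of the network have mean $g^\star$ and lie on paths from the toll back to $o$. There may be exponentially many overlapping cycles, but every simple cycle other than the loop costs $\Delta$. The two sides of (14) therefore coincide.

**Corollary 2.** *For such an MDP in class (G) with common variance $\sigma^2$,*

$$C(\phi)=L(\phi)=\frac{2\sigma^2(m-1)}{\Delta}.$$

Only the toll edge has a positive Bellman gap here. A sum over positive Bellman gaps would thus be too small by a factor $m-1$.

### C. The Price of Unknown Transitions

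Fix $n\ge3$ and consider the following MDP with deterministic transitions and rewards. A state $o$ has one loop with reward $1/2$ and $2n$ loops with reward $1/4$. It also lies on a cycle of length $2n$, whose first $n+1$ edges have reward $0$ and whose last $n-1$ edges have reward $1$. Then $g^\star=1/2$, $m=4n+1$ and $B=(n+3)/2$, and all variances vanish.

**Corollary 3.** *For this MDP, $C(\phi)\le2m$ in class (K). In class (U),*

$$C(\phi)\ge\frac{n(n-2)}2=\left(\frac14-o(1)\right)mB\qquad(n\to\infty).$$

*Proof.* The first claim follows from Theorem 1. For the second, take a loop $e$ of reward $1/4$. Let it jump, with probability $1/(n-1)$, to the start of the edges of reward $1$. At level $1/2$, its round trip now costs $1/4-1/2<0$, so the modified MDP is confusing. The divergence at $e$ is $\log\frac{n-1}{n-2}\le\frac1{n-2}$. Every feasible flow therefore puts mass at least $n-2$ on each of these $2n$ loops, and each has Bellman gap $1/4$. ∎

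Since $B$ is of the order of the diameter here, the additive term of Theorem 1 in class (U) is optimal up to a universal constant.

## VI. CONCLUDING REMARKS

We showed that the bandit formulas found in [1] for disjoint cycles are equality cases of a general inequality. With known transitions and Gaussian rewards, a communicating MDP is asymptotically no harder than the bandit defined by its round-trip gaps, and one convex program says how to explore it. With unknown transitions, the inverse gaps keep the coefficient they have in a bandit, and the diameter enters through an additive term of optimal order.

The results have two limits. They are asymptotic, and the $o(\log T)$ term of our policy depends on the instance and may be large. They also bound $C(\phi)$ without computing it on every instance. A finite-time version, and the true worst-case ratio between $L(\phi)$ and $C(\phi)$ in class (G), are left open.
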